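# Asymptotically Normal Inference after Arbitrary Sure Screening in High-Dimensional Covariance Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Split-and-smooth inference selects predictors on part of the sample, refits on the rest, and averages over splits. It is intended to require only sure screening. When the selected set remains random, however, its limit can be non-normal and its variance far above the oracle variance. We show that sure screening does suffice if the selections are used differently. Each predictor receives a ridge penalty determined by the logarithm of how often it is omitted on subsamples. For any fixed number of coefficients, the resulting studentized estimator is asymptotically standard normal, however unstable the selection rule is. We assume bounded predictors, sub-exponential errors, well-conditioned information, selected sets of size $O(n^\kappa)$ with $\kappa<1/2$, and sure screening across the calls to the rule. If the variance is correctly specified and the refitting fraction tends slowly to zero, the limit is at least as good as that of split-and-smooth under every convex loss, for every such rule. If the rule also retains a nonrandom core and omits each other predictor with non-vanishing frequency, the estimator is equivalent to the full-sample fit on that core. The results cover covariance regression with a given projection and common generalized linear models. The error bound in our proof decays only logarithmically in the number of subsamples.

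## 1 Introduction

Consider $n$ independent subjects, each with predictors $x_i\in\mathbb R^q$ and $T$ independent observations $y_{it}\sim N(0,\Sigma_i)$. The covariance regression model of Zhao et al. (2021) is
$$
\log(\gamma^\top\Sigma_i\gamma)=x_i^\top\beta^*. \tag{1}
$$
In neuroimaging, $\gamma$ describes a brain network, and $\beta^*$ relates the variance of its signal to subject characteristics. He, Zou and Zhao (2024) study this model when $q$ is large and $\beta^*$ has a small support $S$. As in their inference theory, we take $\gamma$ as given.

Their inference uses the split-and-smooth method of Fei and Li (2021). A rule selects predictors on $n_1$ subjects, the other subjects are used to refit, and the refits are averaged over random splits. The aim is normal inference at full-sample precision, with neither a sparse precision matrix nor consistent selection. The rule should only need *sure screening*: its output should contain $S$ with high probability. Theorem 5 of He, Zou and Zhao states a normal limit with the oracle variance, assuming that active and inactive predictors are independent. They leave the joint covariance of the estimates open.

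The difficulty is that subjects used for refitting in one split influence selection in the others. This dependence can persist in the limit. Section 4 gives an example with sure screening and the stated independence in which the average is not normal. Kim and Ramdas (2024) and Guo and Shah (2025) exhibit related non-normal limits.

Existing normal approximations therefore restrict the rule. They assume selection consistency (Fei et al., 2019), convergence of a quantity averaged over the selections (Wang, He and Xu, 2020), convergence of the fitted model (Fava, 2025), or a locality condition (Fava, 2026). Other methods calibrate the aggregate without making it normal. Meinshausen, Meier and Bühlmann (2009) use a conservative correction, and Guo and Shah (2025) use subsampling when a limit law exists. A single split is normal for any screening rule, but it discards the selection sample.

Our starting point is that, under sure screening, a predictor omitted with appreciable frequency must be inactive. The proposal has two steps.

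1. **Omission weights.** Within each selection sample, run the rule on many subsamples and convert the logarithm of each omission frequency into a weight.
2. **Penalized refitting.** Refit on the held-out subjects with ridge penalties given by these weights, and average over splits.

Under the conditions of Section 2.2, we make three contributions.

- **Normality without stability.** For every sure screening rule, the estimator of any fixed set of coefficients is jointly normal after studentization by an explicit covariance estimator. We assume no minimum signal strength and no independence between predictors.
- **Improvement over averaging.** With a correctly specified variance and a slowly vanishing refitting fraction, its limit is no larger in convex order than that of split-and-smooth with the same rule. The variance ratio can be arbitrarily large.
- **Efficiency.** If the rule also has a nonrandom core, the estimator is equivalent to the full-sample fit on that core. In model (1), no confidence bound that is valid under sure screening is then asymptotically more accurate.

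The closest methodological ancestors are the intersection of bootstrap lasso supports (Bach, 2008) and stability selection (Meinshausen and Bühlmann, 2010). Those methods aim to recover the support or control false selections. Zhao, Witten and Shojaie (2021) obtain normal inference by showing that the lasso support is nonrandom under suitable conditions. Our weights need not recover the support or have a nonrandom limit.

Soloff, Barber and Willett (2024) show that bagging bounds the total squared effect of deleting single subjects by a constant. We need this total to vanish outside a small set of subjects, and the logarithm achieves that. The proof uses the level-one inequality of Boolean analysis (Talagrand, 1996; Chang, 2002) and a leave-one-out Stein argument in the tradition of Chatterjee (2008).

Section 2 presents the estimator and its stability property. Section 3 gives the inference results, Section 4 an example, and Section 5 a discussion. The proofs are in the Appendix.

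## 2 Estimation

### 2.1 Method

Let $Z_1,\dots,Z_n$ be independent and identically distributed records, with $x_i$ part of $Z_i$. We use a loss $\ell(Z_i,x_i^\top\beta)$ and write primes for derivatives in its second argument. For a dispersion parameter $\phi>0$, define
$$
\varepsilon_i=-\phi^{-1/2}\ell'(Z_i,x_i^\top\beta^*),\qquad h_i=\ell''(Z_i,x_i^\top\beta^*),
$$
$$
\Omega=\mathbb E(h_ix_ix_i^\top),\qquad \Xi=\mathbb E(\varepsilon_i^2x_ix_i^\top).
$$
In model (1), take $Z_i=(x_i,z_i)$ with
$$
z_i=\frac1T\sum_{t=1}^T(\gamma^\top y_{it})^2,\qquad \ell(Z_i,u)=u+z_ie^{-u},\qquad \phi=2/T.
$$
Then $h_i\sim\chi^2_T/T$ independently of $x_i$, and $\Xi=\Omega=\mathbb E(x_ix_i^\top)$. The procedure itself does not use $\phi$.

Let $G$ index the $d$ coefficients of interest, and let $E_G$ consist of the corresponding columns of the $q\times q$ identity. A *selection rule* $\mathcal S$ is any measurable, possibly randomized, map from $n_1$ records to a set of predictors. We add $G$ to its output.

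For an integer $M\ge4$, define
$$
\psi(p)=\min\left\{1,\left(\frac{2\log(1/p)}{\log M}-1\right)_+\right\},\qquad\psi(0)=1.
$$
This function equals one for $p\le1/M$, vanishes for $p\ge M^{-1/2}$, and is linear in $\log p$ in between.

**Algorithm 1.** The inputs are $\mathcal S$, $G$, $B$, $M$, and a refitting size $n_2=\eta n$.

1. For $b=1,\dots,B$, independently:
   - Draw a uniform subset $J_b$ of $n-n_2$ subjects.
   - Run $\mathcal S$ on $M$ independent uniform subsets of $J_b$, each of size $n_1$.
   - Let $\hat p_{bk}$ be the fraction of these runs that omit predictor $k$, and set $\hat f_{bk}=\psi(\hat p_{bk})$.
   - Among vectors supported on $\mathcal A_b=\{k:\hat f_{bk}>0\}$, compute
$$
\tilde\beta^b=\arg\min_\beta\ \frac1{n_2}\sum_{i\notin J_b}\ell(Z_i,x_i^\top\beta)+\frac12\sum_{k\in\mathcal A_b}\frac{1-\hat f_{bk}}{\hat f_{bk}}\,\beta_k^2. \tag{2}
$$
2. Return $\hat\beta_G=B^{-1}\sum_b\tilde\beta^b_G$.

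If (2) has no unique minimizer, define $\tilde\beta^b$ arbitrarily. When all the runs retain $S$, only zero coefficients are penalized, so the penalty introduces no first-order bias. The rule is always run at its original sample size $n_1$.

### 2.2 Assumptions and stability

The law of the data, $q$, $T$, $G$, the rule, and the tuning parameters may all depend on $n$. The constants $K\ge1$, $d$, $\rho\in(0,1)$, and $\kappa\in[0,1/2)$ are fixed.

- **(A1) Regular loss.** The loss is convex and three times continuously differentiable in its second argument, with $|\ell'''|\le K\ell''$. Also $\|x_i\|_\infty\le K$, $\phi\le K$, $\mathbb E(\varepsilon_ix_i)=0$, $\mathbb Ee^{|\varepsilon_i|/K}\le2$, and $\mathbb Ee^{h_i/K}\le2$.
- **(A2) Bounded eigenvalues.** The eigenvalues of $\Omega$ and $\Xi$ lie in $[1/K,K]$.
- **(A3) Sure screening.** We have $n_1\le\rho n$, and every output of $\mathcal S$ has size at most $m\le Kn^\kappa$. With probability tending to one, all $BM$ outputs in Algorithm 1 contain $S$.
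- **(A4) Tuning.** We have $\eta\le(1-\rho)/2$, $\max(B,M)\le n^K$, $\eta B\to\infty$, and $\eta\log M\to\infty$.

In model (1), Assumptions (A1) and (A2) reduce to bounded predictors with a well-conditioned second moment matrix, uniformly in $T$. For such designs they also cover linear regression with independent sub-exponential errors, and logistic or Poisson regression with a bounded linear predictor. There is no separate restriction on $q$.

If one call fails to retain $S$ with probability at most $\delta_n$, the screening requirement follows from $BM\delta_n\to0$. Suitable tuning therefore exists whenever $\delta_n\to0$. For $\delta_n=O(1/n)$, one may take $B=M=\lfloor n^{1/3}\rfloor$ and $\eta\asymp(\log n)^{-1/2}$.

For a set $J$ of subjects, define
$$
p_k(J)=\mathbb P\{k\notin\mathcal S(Z_I)\mid Z_J\},\qquad f_k(J)=\psi\{p_k(J)\},
$$
where $I$ is a uniform $n_1$-subset of $J$. These are the exact versions of the frequencies and weights in Algorithm 1. Write $p_k=p_k(\{1,\dots,n\})$.

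**Proposition 1.** *Suppose that $n_1/|J|\le\rho'<1$, $M\ge4$, and the outputs of $\mathcal S$ have size at most $m$. For every data set there is a set $H(J)\subseteq J$, determined by $Z_J$, such that $|H(J)|\le Cm\log M$ and, for every $k$,*
$$
\sum_{i\in J\setminus H(J)}\{f_k(J)-f_k(J\setminus i)\}^2\le\frac C{\log M},\qquad
\sum_{i\in J}\{f_k(J)-f_k(J\setminus i)\}^2\le C\log M.
$$
*The constant $C$ depends only on $\rho'$.*

The exceptional set cannot be dropped, since a rule may omit a predictor exactly when one particular subject is present. Such subjects can keep the weights random in the limit, but there are too few of them to disturb normality.

## 3 Inference

### 3.1 Method

All matrices in the following definitions are restricted to the coordinates in $\mathcal A_b$. Let $\Lambda_b=\operatorname{diag}\{(1-\hat f_{bk})/\hat f_{bk}\}$, and let $\hat\Omega_b$ be the Hessian of the average loss in (2) at $\tilde\beta^b$. Define
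$$
\hat u_i=-\frac1{Bn_2}\sum_{b:\,i\notin J_b}E_G^\top(\hat\Omega_b+\Lambda_b)^{-1}x_i\,\ell'(Z_i,x_i^\top\tilde\beta^b),
\qquad
\hat V=\sum_{i=1}^n\hat u_i\hat u_i^\top.
$$
The proposed confidence region is
$$
\left\{v\in\mathbb R^d:(\hat\beta_G-v)^\top\hat V^{-1}(\hat\beta_G-v)\le\chi^2_{d,1-\alpha}\right\}. \tag{3}
$$

### 3.2 Asymptotic properties

**Theorem 2 (Normality).** *Under (A1)–(A4),*
$$
\hat V^{-1/2}(\hat\beta_G-\beta_G^*)\xrightarrow{\mathcal D}N(0,I_d).
$$
*With probability tending to one, the eigenvalues of $(n/\phi)\hat V$ lie between two positive constants. In particular, the coverage of (3) tends to $1-\alpha$.*

The theorem holds along every sequence of distributions and rules satisfying the assumptions. Coverage is therefore uniform over any class in which the assumptions hold uniformly. The matrix $(n/\phi)\hat V$ need not converge to a constant. Since $\Xi=\Omega$ is not required, serial dependence within subjects is allowed whenever (A1) and (A2) hold.

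For comparison, let $\check\beta_G$ be the split-and-smooth estimator based on $B'\le n^K$ splits. Each split independently draws a uniform $n_1$-subset $I_c$ and refits the model $\hat S_c=\mathcal S(Z_{I_c})$, without a penalty, on the complement of $I_c$. When $G=\{j\}$, this is the estimator of He, Zou and Zhao (2024).

**Theorem 3 (Improvement over averaging).** *Assume (A1)–(A4), $\Xi=\Omega$, and $\eta\to0$. Suppose that all $B'$ sets $\hat S_c$ contain $S$ with probability tending to one.*

1. *The sequences $\sqrt{n/\phi}\,(\hat\beta_G-\beta_G^*)$ and $\sqrt{n/\phi}\,(\check\beta_G-\beta_G^*)$ are tight. If they converge in distribution to $W_\infty$ and $U_\infty$ along a subsequence, then*
$$
\mathbb E\,\mathcal L(W_\infty)\le\mathbb E\,\mathcal L(U_\infty)
$$
*for every convex $\mathcal L:\mathbb R^d\to[0,\infty)$.*
2. *For the selected set $\hat S=\hat S_1$,*
$$
(n/\phi)\hat V\preceq\{(\Omega_{\hat S\hat S})^{-1}\}_{GG}+o_p(1)I_d.
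$$

By the second statement, our intervals are asymptotically no longer than the naive full-sample intervals that treat $\hat S$ as prespecified.

To identify the variance, we add one condition.

- **(A5) Core.** There is a nonrandom set $S^\circ\supseteq S\cup G$ contained in all $BM$ outputs with probability tending to one, and
$$
\lim_{t\downarrow0}\ \limsup_{n\to\infty}\ \max_{k\notin S^\circ}\mathbb P(p_k\le t)=0.
$$

This is much weaker than consistent selection of $S^\circ$. It allows false selections in every run, and it allows a predictor outside the core to be selected in most runs.

**Theorem 4 (Efficiency).** *Assume (A1)–(A5), $\Xi=\Omega$, and $\eta\to0$. Let $\hat\beta^\circ$ be the unpenalized fit on $S^\circ$ using all $n$ subjects, and put $\Psi^\circ=\{(\Omega_{S^\circ S^\circ})^{-1}\}_{GG}$.*

1. *We have $\hat\beta_G-\hat\beta_G^\circ=o_p(\sqrt{\phi/n})$ and $(n/\phi)\hat V=\Psi^\circ+o_p(1)$.*
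2. *In model (1), let $G=\{j\}$, $s_n^2=\phi\Psi^\circ/n$, and $z_\alpha=\Phi^{-1}(1-\alpha)$. Let $\underline\beta_j$ be any lower confidence bound with asymptotic coverage at least $1-\alpha$ along every sequence of models (1) satisfying (A1)–(A4) for this rule and tuning. Then, for every $t>0$,*
$$
\limsup_{n\to\infty}\mathbb P(\underline\beta_j>\beta_j^*-ts_n)\le\Phi(t-z_\alpha).
$$
*The bound $\hat\beta_j-z_\alpha\hat V^{1/2}$ has this coverage property and attains equality.*

If $S^\circ=S\cup\{j\}$, then $s_n^2$ is the oracle variance in Theorem 5 of He, Zou and Zhao (2024). Here it is attained without their independence condition and without consistent selection.

## 4 Example

In model (1), let $\beta^*=0$, $G=\{1\}$, and $n_1=n/2$. Let the first two predictors be centered signs with correlation $\varrho\in(0,1)$. Put
$$
\tilde x_i=\frac{x_{i2}-\varrho x_{i1}}{\sqrt{1-\varrho^2}},\qquad\tau=\frac{\varrho}{\sqrt{1-\varrho^2}}.
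$$
The rule returns $\{1,2\}$ if the score $\sum_{i\in I}\tilde x_i(z_i-1)$ is positive, and $\{1\}$ otherwise. Sure screening and independence of active and inactive predictors hold trivially.

The two refits have influence functions $\varepsilon_i(x_{i1}-\tau\tilde x_i)$ and $\varepsilon_ix_{i1}$, respectively. The sums $n^{-1/2}\sum_i\varepsilon_ix_{i1}$ and $n^{-1/2}\sum_i\varepsilon_i\tilde x_i$ converge to independent standard normals $N_1$ and $N_2$. Jointly over finitely many splits, the selection and refitting parts of the second sum converge to $(N_2+N_c')/2$ and $(N_2-N_c')/2$, where the $N_c'$ are further independent standard normals.

Given the data, an average of $b$ linearized split errors is within $O_p(b^{-1/2})$ of its conditional mean. Lemma A.4 therefore gives, as $n,B'\to\infty$,
$$
\sqrt{n/\phi}\,\check\beta_1\xrightarrow{\mathcal D}N_1-\tau D,
$$
where
$$
D=\mathbb E\left[(N_2-N_1')\mathbf 1\{N_2+N_1'>0\}\mid N_2\right]=N_2\Phi(N_2)-\Phi'(N_2).
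$$
The variable $D$ is centered, nonconstant, and bounded below. By Cramér's decomposition theorem, the limit is not normal. Its variance $1+\tau^2\mathbb ED^2$ is arbitrarily large for $\varrho$ near one.

On the other hand, $p_2\xrightarrow{\mathcal D}\Phi(-N_2)>0$. Thus (A5) holds with $S^\circ=\{1\}$. With the tuning of Theorem 4, $\sqrt{n/\phi}\,\hat\beta_1\xrightarrow{\mathcal D}N(0,1)$ for every fixed $\varrho$.

## 5 Discussion

Under the stated regularity conditions, sure screening supports joint normal inference at full-sample precision, however unstable the selection rule is. The proof needs no information about the rule beyond screening and the size of its output.

Several limitations remain. The error bound in Lemma A.5 contains the slowly vanishing term $(\eta\log M)^{-1/2}$, and we have not studied finite-sample performance. The number of target coefficients is fixed, so simultaneous bands for all $q$ coefficients are not covered. Optimality among all procedures is proved only under (A5) in model (1), whereas Theorems 2 and 3 do not need that condition. Finally, the theory does not cover an estimated projection or a rule that misses active predictors.

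## Appendix A: Proofs

Write $\|\cdot\|$ for the Euclidean or Frobenius norm. Constants $c,C>0$ depend only on the fixed constants in the assumptions, and $\tilde O$ hides powers of $\log n$. Put
$$
L=\log M,\qquad\xi_i=\varepsilon_ix_i.
$$
By (A4), $\eta\ge1/\log n$ for large $n$. Every $J$ with $|J|\ge n-n_2$ satisfies $n_1/|J|\le\rho':=2\rho/(1+\rho)<1$.

Since $\sum_k\{1-p_k(J)\}\le m$, at most $2m$ of the weights $f_k(J)$ are positive. The same holds for the estimated weights.

### A.1 Proof of Proposition 1

**Lemma A.1.** *Fix the data. If $n_1/|J|\le\rho'<1$ and $p=p_k(J)>0$, then*
$$
\sum_{i\in J}\left\{\frac{p_k(J\setminus i)}p-1\right\}^2\le\frac{\log(1/p)}{(1-\rho')^2}.
$$

*Proof.* Let $r=n_1/|J|$, and let $\nu_i$ be the conditional probability that $i\in I$ given that $k$ is omitted. Conditional on $i\notin I$, the subset $I$ is uniform in $J\setminus i$. Hence
$$
p_k(J\setminus i)=p\,\frac{1-\nu_i}{1-r}. \tag{A.1}
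$$
For every $A\subseteq J$, we have $\mathbb P(A\subseteq I)\le r^{|A|}$. For $v\ge0$, expand $\prod_i[1+(e^{v_i}-1)\mathbf 1\{i\in I\}]$ and apply Hoeffding's lemma to obtain
$$
\mathbb E\exp\Big[\sum_iv_i(\mathbf 1\{i\in I\}-r)\Big]\le\prod_ie^{-rv_i}(1-r+re^{v_i})\le e^{\|v\|^2/8}.
$$
Conditioning on omission and using Jensen's inequality gives
$$
\sum_iv_i(\nu_i-r)\le\|v\|^2/8+\log(1/p).
$$
The choice $v_i=4(\nu_i-r)_+$ yields $\sum_i(\nu_i-r)_+^2\le\frac12\log(1/p)$. The same argument for $J\setminus I$ bounds the negative parts. Now apply (A.1). ∎

*Proof of Proposition 1.* Fix $k$ and write $p=p_k(J)$. Conditioning on $i\notin I$ gives
$$
p_k(J\setminus i)\le\frac p{1-\rho'},\qquad1-p_k(J\setminus i)\le\frac{1-p}{1-\rho'}.
$$
If $p\le(1-\rho')/M$, the weight equals one before and after every deletion. If $p\ge(1+\rho')/2$, it equals zero before and after every deletion.

At most $2m/(1-\rho')$ predictors fall in neither case, and each has $\log(1/p)\le CL$. For such a predictor, call $i$ exceptional if $p_k(J\setminus i)<p/2$. By Lemma A.1, it has at most $CL$ exceptional subjects. Let $H(J)$ be the union of these sets over $k$.

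The function $\psi$ is $(2/L)$-Lipschitz in $\log p$, and $|\log u|\le2|u-1|$ for $u\ge1/2$. By Lemma A.1, the squared changes in $f_k$ over its non-exceptional subjects sum to at most $CL^{-2}\log(1/p)\le C/L$. Each of its exceptional subjects contributes at most one. Both bounds follow. ∎

We also need to compare the omission frequencies in $J_b$ with those in the full sample.

**Lemma A.2.** *For a uniform set $J$ of size $n-n_2$ and every $k$,*
$$
p_k\,\mathbb P\{f_k(J)>0\mid Z_1,\dots,Z_n\}\le C(\eta+M^{-1/2}).
$$

*Proof.* Fix the data and generate $J$ by deleting uniformly chosen subjects one at a time. By (A.1) and $\sum_i\nu_i=n_1$, the omission frequency is a martingale. When its current value is $p$, Lemma A.1 bounds the variance of the next increment by $Cp^2\log(1/p)/n\le Cp/n$. Summing over $\eta n$ steps gives $\operatorname{Var}\{p_k(J)\}\le C\eta p_k$.

The claim is immediate if $p_k\le2M^{-1/2}$. Otherwise $f_k(J)>0$ implies $p_k(J)<p_k/2$, which has probability at most $C\eta/p_k$ by Chebyshev's inequality. ∎

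### A.2 The population refit

For $f\in[0,1]^q$ equal to one on $G$, put $F=\operatorname{diag}(f)$ and
$$
\Theta(f)=(F\Omega+I-F)^{-1}E_G.
$$

**Lemma A.3.** *The inverse exists and has operator norm at most $C$. Moreover:*

1. *There are $w_k(f)\ge0$, with $\sum_kw_k(f)\le C$, such that for every such $f'$,*
$$
\|\Theta(f')-\Theta(f)\|^2\le\sum_kw_k(f)(f_k'-f_k)^2.
$$
2. *The rows of $\Theta(f)$ outside $\mathcal A=\{k:f_k>0\}$ vanish. Its rows in $\mathcal A$ equal $(\Omega_{\mathcal{AA}}+\Lambda)^{-1}E_G$, where $\Lambda=\operatorname{diag}\{(1-f_k)/f_k\}$.*
3. *The matrix $E_G^\top\Theta(f)$ is symmetric, and $cI_d\preceq\Theta(f)^\top\Omega\Theta(f)\preceq E_G^\top\Theta(f)$.*

*Proof.* Let $u=(F\Omega+I-F)v$ and $y=\Omega v$. Then
$$
y_k=u_k+(1-f_k)(y_k-v_k),\qquad v_k=u_k-f_k(y_k-v_k).
$$
It follows that $v_ky_k\le u_k^2+|u_k||y_k-v_k|$. Summing over $k$ gives
$$
K^{-1}\|v\|^2\le\|u\|^2+(K+1)\|u\|\|v\|,
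$$
so $\|v\|\le C\|u\|$. The resolvent identity gives
$$
\Theta(f')-\Theta(f)=-(F'\Omega+I-F')^{-1}(F'-F)(\Omega-I)\Theta(f).
$$
Part 1 follows by taking $w_k(f)$ to be a constant multiple of the squared norm of row $k$ of $(\Omega-I)\Theta(f)$.

Part 2 follows by reading the defining equation row by row. It gives $E_G^\top\Theta=\Theta^\top(\Omega+\Lambda)\Theta$ on $\mathcal A$. Also $\|\Theta v\|\ge\|v\|/(K+1)$. These two facts prove part 3. ∎

Write $\Theta(J)=\Theta(f(J))$. Proposition 1 and Lemma A.3 give
$$
\sum_{i\in J\setminus H(J)}\|\Theta(J)-\Theta(J\setminus i)\|^2\le C/L,\qquad
\sum_{i\in J}\|\Theta(J)-\Theta(J\setminus i)\|^2\le CL. \tag{A.2}
$$
Here it matters that the coefficients $w_k(f(J))$ do not depend on the deleted subject.

As a function of $\sqrt p$, $\psi$ is $(4\sqrt M/L)$-Lipschitz. A binomial frequency $\hat p$ with mean $p>0$ satisfies
$$
\mathbb E(\sqrt{\hat p}-\sqrt p)^2\le\mathbb E(\hat p-p)^2/p\le1/M,
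$$
and $\hat p=0$ if $p=0$. Consequently, given the data and $J_b$,
$$
\mathbb E\{\hat f_{bk}-f_k(J_b)\}^2\le16/L^2,\qquad
\mathbb E\|\Theta(\hat f_b)-\Theta(J_b)\|^2\le C/L^2. \tag{A.3}
$$

### A.3 Linearization

**Lemma A.4.** *Fix $f$ with at most $2m$ positive entries and with $f=1$ on $S\cup G$. Compute (2) with these weights on $N$ independent records, where $n/\log n\le N\le n$. For any fixed $a>0$, with probability $1-O(n^{-a})$, the minimizer is unique and*
$$
\phi^{-1/2}(\tilde\beta_G-\beta_G^*)=\frac1N\sum_i\Theta(f)^\top\xi_i+\tilde O(m/n),
$$
$$
\max_i\left\|\phi^{-1/2}E_G^\top(\hat\Omega+\Lambda)^{-1}x_i\,\ell'(Z_i,x_i^\top\tilde\beta)+\Theta(f)^\top\xi_i\right\|=\tilde O(m/\sqrt n).
$$
*Here $\hat\Omega$ is the Hessian of the average loss at $\tilde\beta$. The bounds are uniform in $f$.*

*Proof.* Restrict all coordinates to the support of $f$. Put
$$
Q=(\Omega+\Lambda)^{-1},\qquad\bar\xi=N^{-1}\sum_i\xi_i,\qquad\Omega_N=N^{-1}\sum_ih_ix_ix_i^\top,
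$$
and let $\|v\|_*=\max\{\|v\|,\max_i|x_i^\top v|\}$. Note that $\|Q\|_{\rm op}\le K$ and $\|x_i\|\le C\sqrt m$. With probability $1-O(n^{-a})$, for a nonrandom $\omega=\tilde O(\sqrt{m/n})$,
$$
\max_i(|\varepsilon_i|+h_i)=O(\log n),\qquad\|\Omega_N-\Omega\|_{\rm op}\le\omega,\qquad\|Q\bar\xi\|_*\le\omega. \tag{A.4}
$$

The first bound follows from (A1). For the second, truncate $h_i$ at a large multiple of $\log n$, which changes the mean by $O(n^{-1})$. The matrix Bernstein inequality (Tropp, 2012) states that independent centered symmetric $k\times k$ matrices with $\|X_i\|_{\rm op}\le R$ and $\|\sum_i\mathbb EX_i^2\|_{\rm op}\le v$ satisfy
$$
\mathbb P\Big(\Big\|\sum_iX_i\Big\|_{\rm op}\ge t\Big)\le2k\exp\{-t^2/(2v+2Rt/3)\}.
$$
It applies with $R=\tilde O(m)$ and $v=\tilde O(mN)$.

For the third bound, the scalar Bernstein inequality applied coordinatewise controls $\|\bar\xi\|$. Given $x_i$, the variables $x_i^\top Q\xi_l$ with $l\ne i$ are independent and centered, with variance and sub-exponential norm at most $Cm$. Bernstein's inequality controls their average, and the term $l=i$ contributes $\tilde O(m/n)$. A union bound proves (A.4).

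Let $\Delta=\beta-\beta^*$ and $t_i=x_i^\top\Delta$. For $|t_i|\le1$, (A1) gives
$$
\ell'(Z_i,x_i^\top\beta)=-\sqrt\phi\,\varepsilon_i+h_it_i+R_i,\qquad|R_i|\le Ch_it_i^2.
$$
Because $\Lambda\beta^*=0$, the score equation is
$$
\Delta=\sqrt\phi\,Q\bar\xi-Q\Big\{(\Omega_N-\Omega)\Delta+N^{-1}\sum_ix_iR_i\Big\}. \tag{A.5}
$$
By Cauchy–Schwarz, $\|N^{-1}\sum_ix_iR_i\|\le C\|\Omega_N\|_{\rm op}\|\Delta\|\max_i|t_i|$.

On the ball $\|\Delta\|_*\le2\sqrt\phi\,\omega$, the second term in (A.5) thus has Euclidean norm at most $C\sqrt\phi\,\omega^2$. Its $\|\cdot\|_*$ norm is at most $C\sqrt{m\phi}\,\omega^2\le\sqrt\phi\,\omega$ for large $n$, since $\kappa<1/2$. Brouwer's theorem gives a solution in this ball.

At this solution $\|\hat\Omega-\Omega\|_{\rm op}\le C\omega$, so it is the unique minimizer of the convex objective. Equation (A.5) gives the first expansion. The second follows from (A.4), $\|x_i\|\le C\sqrt m$, and
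$$
\|(\hat\Omega+\Lambda)^{-1}-Q\|_{\rm op}\le C\omega,\qquad
|\phi^{-1/2}\ell'(Z_i,x_i^\top\tilde\beta)+\varepsilon_i|\le Ch_i\omega.\qquad∎
$$

Define
$$
g_{bi}=\frac{\sqrt n}{n_2}\mathbf 1\{i\notin J_b\}\Theta(J_b)^\top\xi_i,\qquad
g_i=\frac1B\sum_bg_{bi},\qquad W=\sum_ig_i.
$$
For each $b$, condition on $J_b$, its data, and its $M$ selections, and apply Lemma A.4 when these selections retain $S$. By (A3) and a union bound, the expansions hold for all $b$ with probability tending to one.

Let $\hat g_{bi}$ denote $g_{bi}$ with $\Theta(\hat f_b)$ in place of $\Theta(J_b)$. Independence of the held-out subjects and (A.3) give
$$
\mathbb E\Big\|\sum_i(\hat g_{bi}-g_{bi})\Big\|^2=\mathbb E\sum_i\|\hat g_{bi}-g_{bi}\|^2\le\frac C{\eta L^2}\to0.
$$
Averaging over $b$, we conclude that
$$
\sqrt{n/\phi}\,(\hat\beta_G-\beta_G^*)=W+o_p(1),\qquad
\sum_i\|\sqrt{n/\phi}\,\hat u_i-g_i\|^2=o_p(1). \tag{A.6}
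$$

### A.4 A Stein identity

Put
$$
\bar\Theta=\frac1B\sum_b\Theta(J_b),\qquad\Psi=\bar\Theta^\top\Xi\bar\Theta,\qquad\Gamma=E_G^\top\bar\Theta,\qquad Y=(W,\Psi,\Gamma).
$$
By Lemma A.3 and $\Psi\succeq K^{-1}\Gamma^2$, both $\Gamma$ and $\Psi$ have eigenvalues in $[c,C]$.

**Lemma A.5.** *We have $\mathbb E\|\sum_ig_ig_i^\top-\Psi\|\to0$. If $\varphi$ has bounded continuous first and second derivatives, and $\nabla$ is the gradient in its first argument, then*
$$
\mathbb E\{W\varphi(Y)\}=\mathbb E\{\Psi\nabla\varphi(Y)\}+o(1). \tag{A.7}
$$
*Further, let $D$ be a uniform subset of fixed size at least $(1-\rho)n$, independent of the data and the $J_b$. Let $\Theta$ be a $q\times d$ matrix determined by the records outside $D$ and independent randomization, with $\|\Theta\|\le C$ and at most $2m$ nonzero rows. For $U_D=\sqrt n\,|D|^{-1}\sum_{i\in D}\Theta^\top\xi_i$,*
$$
\mathbb E\{U_D\varphi(Y)\}=\mathbb E\{\Theta^\top\Xi\bar\Theta\,\nabla\varphi(Y)\}+o(1). \tag{A.8}
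$$

*Proof.* **Moments and covariation.** For a fixed bounded $\Theta$ with at most $2m$ nonzero rows, $\|\Theta^\top x_i\|\le C\sqrt m$ and $\mathbb E\|\Theta^\top\xi_i\|^2\le C$. Splitting according to whether $|\varepsilon_i|$ exceeds a large multiple of $\log n$ gives
$$
\mathbb E\|\Theta^\top\xi_i\|^4=\tilde O(m). \tag{A.9}
$$
Suppose that two such matrices $\Theta,\Theta'$ are determined outside sets $D,D'$, each of size at least $n/\log n$. Condition on the sets, the randomization, and the records outside $D\cap D'$. Then (A.9) gives, in $L^2$,
$$
\frac n{|D||D'|}\sum_{i\in D\cap D'}\Theta^\top\xi_i\xi_i^\top\Theta'
=\frac{n|D\cap D'|}{|D||D'|}\,\Theta^\top\Xi\Theta'+\tilde O(\sqrt{m/n}).
$$
For independent uniform sets, the overlap factor is $1+\tilde O(n^{-1/2})$ in $L^2$, by the hypergeometric variance formula. For $D=D'=J_b^c$, it equals $1/\eta$. Averaging over pairs of splits gives
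$$
\mathbb E\Big\|\sum_ig_ig_i^\top-\Psi\Big\|\le\frac C{\eta B}+\tilde O(\sqrt{m/n})\to0.
$$

Let $a_i$ be either $g_i$ or the $i$th summand of $U_D$, taken to be zero outside $D$. In the latter case, the same calculation gives $\mathbb E\|\sum_ia_ig_i^\top-\Theta^\top\Xi\bar\Theta\|\to0$. In both cases $a_i$ has mean zero given the other records and all randomization. The preceding bounds and convexity also give
$$
\mathbb E\sum_i\|a_i\|^2\le C,\qquad\mathbb E\sum_i\|a_i\|^4=\tilde O(m/n). \tag{A.10}
$$

**Deleting one subject.** Define $Y^{(i)}$ by replacing $\Theta(J_b)$ with $\Theta(J_b\setminus i)$ whenever $i\in J_b$, and by dropping the summand containing $\xi_i$ whenever $i\notin J_b$. Then $Y^{(i)}$ does not depend on $Z_i$, so
$$
\mathbb E\sum_ia_i\varphi(Y)=\mathbb E\sum_ia_i\{\varphi(Y)-\varphi(Y^{(i)})\}.
$$
For $i\in J_b$, put $\Delta_{bi}=\Theta(J_b)-\Theta(J_b\setminus i)$ and
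$$
r_{bi}=\|\Delta_{bi}\|+\Big\|\frac{\sqrt n}{n_2}\sum_{l\notin J_b}\Delta_{bi}^\top\xi_l\Big\|.
$$
The difference $Y-Y^{(i)}-(g_i,0,0)$ has norm at most $CB^{-1}\sum_{b:i\in J_b}r_{bi}$. Hence
$$
|\varphi(Y)-\varphi(Y^{(i)})-g_i^\top\nabla\varphi(Y)|\le C_\varphi\Big(\|g_i\|^2+\frac1B\sum_{b:\,i\in J_b}r_{bi}\Big).
$$
By (A.10) and Cauchy–Schwarz, $\mathbb E\sum_i\|a_i\|\|g_i\|^2\to0$.

Given $J_b$ and its records, $\mathbb Er_{bi}^2\le C\|\Delta_{bi}\|^2/\eta$, and $H(J_b)$ is fixed. For the non-exceptional subjects, (A.2) and Cauchy–Schwarz give
$$
\mathbb E\sum_{i\in J_b\setminus H(J_b)}\|a_i\|r_{bi}\le C(\eta L)^{-1/2}\to0.
$$
For the exceptional subjects, their number and (A.10) give
$$
\mathbb E\sum_{i\in H(J_b)}\|a_i\|^2\le\Big(CmL\,\mathbb E\sum_i\|a_i\|^4\Big)^{1/2}=\tilde O(m/\sqrt n).
$$
The second bound in (A.2) now yields
$$
\mathbb E\sum_{i\in H(J_b)}\|a_i\|r_{bi}\le\{\tilde O(m/\sqrt n)\,CL/\eta\}^{1/2}\to0.
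$$
These bounds are uniform in $b$. Thus $\mathbb E\sum_ia_i\varphi(Y)=\mathbb E\sum_ia_ig_i^\top\nabla\varphi(Y)+o(1)$. Substituting the two covariation approximations proves (A.7) and (A.8). ∎

### A.5 Proof of Theorem 2

Taking $\varphi$ to be a coordinate of $W$ in (A.7) gives
$$
\mathbb EWW^\top=\mathbb E\Psi+o(1). \tag{A.11}
$$
Hence $Y$ is tight and $W$ is uniformly integrable. Let $Y_\infty=(W_\infty,\Psi_\infty,\Gamma_\infty)$ be any subsequential limit. It satisfies (A.7) without an error term for bounded test functions with bounded first and second derivatives.

Take the test function to be $e^{\mathrm it^\top W}$ times a smooth compactly supported function of $(\Psi,\Gamma)$. The conditional characteristic function $\chi$ of $W_\infty$ then satisfies $\nabla\chi(t)=-\Psi_\infty t\,\chi(t)$. This holds almost surely for all rational $t$, and hence for all $t$ by continuity. Therefore
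$$
W_\infty\mid(\Psi_\infty,\Gamma_\infty)\sim N(0,\Psi_\infty). \tag{A.12}
$$
Every subsequential limit of $\Psi^{-1/2}W$ is thus $N(0,I_d)$. Lemma A.5 and (A.6) give
$$
(n/\phi)\hat V=\Psi+o_p(1). \tag{A.13}
$$
The theorem follows from (A.6) and the eigenvalue bounds for $\Psi$. ∎

### A.6 Proof of Theorem 3

Let $\Theta_c=\Theta(\mathbf 1_{\hat S_c})$. By Lemma A.4,
$$
\sqrt{n/\phi}\,(\check\beta_G-\beta_G^*)=U+o_p(1),\qquad
U=\frac1{B'}\sum_c\frac{\sqrt n}{n-n_1}\sum_{i\notin I_c}\Theta_c^\top\xi_i.
$$
Since $\mathbb E\|U\|^2\le C$, both normalized errors are tight.

We first show that $\bar\Theta$ has negligible norm outside $\hat S_c$. Let $\Theta^\dagger=\mathbb E\{\Theta(J_1)\mid Z_1,\dots,Z_n\}$, so that $\mathbb E\|\bar\Theta-\Theta^\dagger\|^2\le C/B$. In the next display, all expectations are conditional on the data and the subscript $k$ denotes a row. Cauchy–Schwarz and Lemma A.2 give
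$$
\begin{aligned}
\mathbb E\sum_{k\notin\hat S_c}\|\Theta_k^\dagger\|^2
&=\sum_kp_k\|\Theta_k^\dagger\|^2\\
&\le\sum_kp_k\,\mathbb P\{f_k(J_1)>0\}\,\mathbb E\|\Theta(J_1)_k\|^2\\
&\le C(\eta+M^{-1/2})\to0.
\end{aligned}
$$
The bounded matrix $\Omega\Theta_c-E_G$ vanishes on the rows in $\hat S_c$. It follows that
$$
\mathbb E\|\Theta_c^\top\Omega\bar\Theta-\Gamma\|^2\to0. \tag{A.14}
$$

Apply (A.8) to each split and average. Since $\Xi=\Omega$, we obtain
$$
\mathbb E\{U\varphi(Y)\}=\mathbb E\{\Gamma\nabla\varphi(Y)\}+o(1).
$$
Pass to a further subsequence on which $(U,Y)$ converges jointly. Gaussian integration by parts, using (A.12), gives
$$
\mathbb E(U_\infty\mid Y_\infty)=\Gamma_\infty\Psi_\infty^{-1}W_\infty. \tag{A.15}
$$
By convexity and Lemma A.3,
$$
\Psi\preceq\frac1B\sum_b\Theta(J_b)^\top\Omega\Theta(J_b)\preceq\Gamma.
$$
Consequently $\Gamma\Psi^{-1}\Gamma\succeq\Gamma\succeq\Psi$, and the same holds in the limit. Given $(\Psi_\infty,\Gamma_\infty)$, the right side of (A.15) therefore has the law of $W_\infty$ plus an independent centered Gaussian vector. Two applications of Jensen's inequality prove part 1.

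For part 2, (A.14) gives
$$
0\preceq(\Theta_1-\bar\Theta)^\top\Omega(\Theta_1-\bar\Theta)=\Theta_1^\top\Omega\Theta_1-2\Gamma+\Psi+o_p(1).
$$
Now use $\Gamma\succeq\Psi$, the identity $\Theta_1^\top\Omega\Theta_1=\{(\Omega_{\hat S\hat S})^{-1}\}_{GG}$, and (A.13). ∎

### A.7 Proof of Theorem 4

For every $t>0$, Lemma A.2 gives
$$
\mathbb P\{f_k(J_b)>0\}\le\mathbb P(p_k\le t)+C(\eta+M^{-1/2})/t.
$$
By (A5) and (A.3), $\max_{k\notin S^\circ}\mathbb E\hat f_{bk}^2\to0$. Also $\hat f_b=1$ on $S^\circ$ with probability tending to one.

Let $\Theta^\circ=\Theta(\mathbf 1_{S^\circ})$. The coefficients $w_k(\mathbf 1_{S^\circ})$ in Lemma A.3 are nonrandom, so $\mathbb E\|\Theta(\hat f_b)-\Theta^\circ\|^2\to0$. By (A.3), $\mathbb E\|\bar\Theta-\Theta^\circ\|^2\to0$. Together with (A.13), this proves the variance assertion.

Put $W^\circ=n^{-1/2}\sum_i\Theta^{\circ\top}\xi_i$, which has covariance $\Psi^\circ$. Equation (A.8), with $D=\{1,\dots,n\}$ and linear test functions, gives $\mathbb EW^\circ W^\top=\Psi^\circ+o(1)$. With (A.11), this yields $\mathbb E\|W-W^\circ\|^2\to0$. By Lemma A.4, $W^\circ$ is the linear term of $\sqrt{n/\phi}\,(\hat\beta_G^\circ-\beta_G^*)$. Part 1 follows.

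For part 2, set
$$
\beta'=\beta^*-ts_n\Theta^\circ/\Psi^\circ,\qquad\delta_i=x_i^\top(\beta'-\beta^*).
$$
The vector $\beta'$ is supported on $S^\circ$ and has $\beta_j'=\beta_j^*-ts_n$. Since $\max_i|\delta_i|=O(\sqrt{m/n})$, the log likelihood ratio of $\beta'$ to $\beta^*$ is
$$
\phi^{-1/2}\sum_i\varepsilon_i\delta_i-\frac{1+o(1)}{2\phi}\sum_ih_i\delta_i^2.
$$
Under $\beta^*$, the first term converges to $N(0,t^2)$ by (A.9) and Lyapunov's theorem. The sum $\phi^{-1}\sum_ih_i\delta_i^2$ has mean $t^2$ and variance $O(m/n)$. The log likelihood ratio therefore converges to $N(-t^2/2,t^2)$. This implies mutual contiguity, and the limit under $\beta'$ is $N(t^2/2,t^2)$ (van der Vaart, 1998, Chapter 6).

By contiguity, all $BM$ outputs still contain $S^\circ$ with probability tending to one under $\beta'$. The law of $(x_i,\varepsilon_i,h_i)$ in model (1) does not depend on the coefficients. Hence the perturbed sequence satisfies (A1)–(A4).

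The event $\{\underline\beta_j>\beta_j'\}$ thus has asymptotic probability at most $\alpha$ under $\beta'$. By the Neyman–Pearson lemma and the two normal limits, its asymptotic probability under $\beta^*$ is at most $\Phi(t-z_\alpha)$. Theorem 2 and part 1 show that $\hat\beta_j-z_\alpha\hat V^{1/2}$ has the required coverage and attains this value. ∎
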